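# Interactive Quantization for Computing: First-Order High-Resolution Rate Regions of Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several encoders observe real vectors with a continuous joint density on a cube. They exchange public messages so that a function of their observations can be computed with root-mean-squared error $\varepsilon$. For every Lipschitz, piecewise real-analytic function, possibly vector-valued, we determine the achievable coefficients of $\log(1/\varepsilon)$ in the encoders' expected rates. Block length and number of rounds are unrestricted. The answer is geometric: each encoder chooses a weighted basis of differential forms in its own variables, subject to two conditions on exterior derivatives, and pays the sum of its weights. For an analytic function the region is a polyhedron with rational vertices, and it does not depend on the density. Block length one suffices. Examples include a pooled variance, a determinant, and a cubic map of two sources whose minimum sum rate is $(20/3+o(1))\log(1/\varepsilon)$.

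## I. Introduction

Suppose that $n$ sensors record vectors $X_1,\dots,X_n$ and that a sink wants $g(X_1,\dots,X_n)$ to accuracy $\varepsilon$. Misra, Goyal, and Varshney [1] designed companding quantizers for this task when the records are scalars. In their basic theory each sensor spends about $\log(1/\varepsilon)$ bits, and $g$ affects only an additive constant. Two of their extensions suggest that more is possible. A *don't-care interval* changes the coefficient of $\log(1/\varepsilon)$, and *chatting* between sensors lets a quantizer adapt to data that its owner cannot see.

This paper asks how far interaction can lower that coefficient, which we call the *slope*. Every bit is heard by all terminals and charged to its sender. For a sink with no observation of its own, this is the uplink of [1] with free feedback.

The variance of a pooled sample shows what can happen. Each sensor could send its sum and its sum of squares, at slope 2. It is cheaper to announce the sum to accuracy $\sqrt\varepsilon$, listen to the others, and then send the sum of squared deviations from the approximate pooled mean to accuracy $\varepsilon$. The slope is then $3/2$. Different directions are resolved to different powers of $\varepsilon$, and the directions depend on the other sensors' data. We show that a general form of this strategy is optimal.

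### A. Summary of Main Contributions

The main result, Theorem 2, gives the entire slope region when the source density is continuous and $g$ is Lipschitz and piecewise analytic. It allows any number of encoders, vector sources, vector functions, and decoders that know some of the sources.

Encoder $j$ chooses a basis of one-forms $\theta^a$ in its own differentials, with coefficients that may depend on all variables. It assigns weights $w_a\ge0$, meaning that $\theta^a$ is resolved to accuracy $\varepsilon^{w_a}$. The differential of $g$ must have weight at least 1, and $d\theta^a$ must have weight at least $w_a$. The encoder's slope is the sum of its weights.

The main difficulty is the converse. The cells of an arbitrary code need not be smooth, fit together coherently, or resemble one another at different resolutions. We extract a weighted basis from a single sequence of cells and show that it satisfies the differential conditions identically.

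The theorem concerns the leading term of the expected rate. It does not give the additive constants that [1] finds for its more restricted class of codes.

### B. Related Work

Sun and Goyal [2] developed the chatting model of [1] for networks of scalar quantizers, with chat hidden from the sink. Boyle *et al.* [3] designed interactive scalar quantizers for resource allocation.

Interactive source coding was studied by Kaspi [4] and extended to function computation by Ma and Ishwar [5], [6]. Their characterizations optimize over auxiliary variables or over functionals of the source distribution. Braverman and Schneider [7] showed that information complexity is computable for finite alphabets. Bit costs of particular optimization problems are bounded in [8]. To our knowledge, none of this work evaluates the slope region of a general analytic function.

Another tradition counts exact real messages. Abelson [9] bounded their number by the rank of the mixed Hessian; see [10], [11] for later developments. In mechanism design, smooth message spaces are described by integrable systems of forms that split among the agents [12], [13]. This is the closest precursor of our answer, and it corresponds to weights in $\{0,1\}$. Nisan and Segal [14] showed that approximation by bits can be much cheaper than exact real communication.

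Several tools are borrowed. The cells of our code are weighted balls like those of Nagel, Stein, and Wainger [15]. The converse uses the Yomdin–Gromov lemma [16], [17] and a Harder–Narasimhan filtration [18]. Lemma 7 is a version of the tensor product theorem for such filtrations. Its proof adapts Kempf's method [19] as used in [20], [21]. Deducing integrability from a tensor product theorem is an idea from the theory of foliations [22].

### C. Structure of Paper

Section II states the problem and the main theorem. Section III constructs the codes, and Section IV proves the converse. Section V evaluates examples, and Section VI summarizes. Three lemmas are proved in the appendices.

## II. Interactive Functional Quantization

### A. Definitions

Let $X=(X_1,\dots,X_n)$ with $X_j\in[0,1]^{k_j}$, and put $k=\sum_jk_j$. From $N$ independent copies of $X$, encoder $j$ observes the block $X_j^N$. Logarithms have base 2.

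A *code* is a finite binary tree. Each internal node belongs to one encoder, which selects the branch by a measurable function of its block. The leaf reached is the *transcript* $\Pi$. The rate $R_j$ is the expected number of branches selected by encoder $j$, divided by $N$.

The function is $g=(g_1,\dots,g_m)$. Component $g_l$ is estimated from $\Pi$ and the blocks $X_j^N$ with $j\in S_l$, where $S_l\subseteq\{1,\dots,n\}$ is given. The default is $S_l=\emptyset$. Other choices cover two-way problems, in which an encoder also decodes. The *distortion* is the largest, over $l$, of the per-sample mean-squared errors.

**Definition 1.** A vector $\rho\in\mathbb R^n$ belongs to the *slope region* $\mathcal S$ if there are codes of distortion at most $\varepsilon^2$ with
$$\limsup_{\varepsilon\to0}\frac{R_j}{\log(1/\varepsilon)}\le\rho_j,\qquad j=1,\dots,n.$$
The block length may depend on $\varepsilon$.

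### B. Problem Statement

We seek $\mathcal S$ under three assumptions.

- **IF1.** $X$ has a continuous density $f$ on $[0,1]^k$.
- **IF2.** $g$ is Lipschitz on $[0,1]^k$.
- **IF3.** Finitely many disjoint connected open sets $\Omega_i$ cover almost all of the cube, and $g$ is real-analytic on each.

We call the $\Omega_i$ *pieces* and write $p_i=\mathbf P(X\in\Omega_i)$.

### C. Weighted Coframes

Fix a piece $\Omega$. Forms and tensors have coefficients in the field of quotients of analytic functions on $\Omega$. Write $d=d_1+\dots+d_n$, where $d_j$ is the exterior derivative in the variables $x_j$.

**Definition 2.** A *split coframe* is a basis $\theta^1,\dots,\theta^k$ of one-forms in which each $\theta^a$ involves the differentials of only one encoder $j(a)$. Given real weights $w_a$, the *weight* of a tensor
$$B=\sum B_{a_1\dots a_p}\,\theta^{a_1}\otimes\dots\otimes\theta^{a_p}$$
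is
$$\operatorname{wt}(B)=\min\{w_{a_1}+\dots+w_{a_p}:B_{a_1\dots a_p}\not\equiv0\}.$$
Forms are regarded as alternating tensors, and $\operatorname{wt}(0)=\infty$.

**Definition 3.** A split coframe with weights $w_a\ge0$ is *admissible* if
$$\operatorname{wt}(d_jg_l)\ge1\quad\text{for all }l\text{ and all }j\notin S_l,\tag{1}$$
$$\operatorname{wt}(d\theta^a)\ge w_a\quad\text{for all }a.\tag{2}$$
The set $\mathcal P(\Omega)$ consists of all $\rho$ for which some admissible coframe has $\rho_j\ge\sum_{a:j(a)=j}w_a$ for every $j$.

The coordinate differentials with unit weights are always admissible.

**Lemma 1.** For an admissible coframe, $\operatorname{wt}(d_j\omega)\ge\operatorname{wt}(\omega)$ for every form $\omega$ and every $j$. The set $\mathcal P(\Omega)$ is a convex polyhedron with rational vertices.

*Proof:* Because the coframe is split, $d_j\theta^a$ consists of some of the terms of $d\theta^a$. Differentials of functions have nonnegative weight. The first claim now follows from the Leibniz rule.

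The function $\operatorname{wt}$ depends only on the filtration by the subspaces $\operatorname{span}\{\theta^a:w_a\ge t\}$. By the first claim, so does admissibility. Any two filtrations of a vector space have a common adapted basis. Applying this to each encoder, we may represent two admissible coframes by one split basis with two weight vectors.

In a fixed basis, admissibility is a system of inequalities of the types $w_a\ge0$, $w_a\ge1$, and $w_b+w_c\ge w_a$. Hence $\mathcal P(\Omega)$ is convex. Only finitely many such systems exist, so it is also a finite union of rational polyhedra. ∎

### D. The Slope Region

**Theorem 2.** Under IF1–IF3, the slope region is the Minkowski sum
$$\mathcal S=\sum_ip_i\,\mathcal P(\Omega_i).\tag{3}$$
For $\mu\in(0,\infty)^n$, the infimum of $\sum_j\mu_jR_j$ over codes of distortion at most $\varepsilon^2$ is
$$\Big(\sum_ip_iQ_i+o(1)\Big)\log\frac1\varepsilon,\qquad Q_i=\min_{\rho\in\mathcal P(\Omega_i)}\mu\cdot\rho.\tag{4}$$
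Every point of $\mathcal S$ is achieved with $N=1$ and with error at most $\varepsilon$ at every input.

Some remarks:

1. If $g$ is analytic on the whole cube, there is one piece. The region is then independent of $f$, and the minimum sum slope is rational.
2. Let $e_a$ be the vector fields dual to $\theta^a$. Condition (2) says that $[e_b,e_c]$ involves only fields of weight at most $w_b+w_c$. With positive weights this defines a Carnot–Carathéodory geometry of homogeneous dimension $\sum_aw_a$. When all $S_l$ are empty, (1) says that $g$ varies by $O(\delta)$ on its balls of radius $\delta$. The minimum sum slope on a piece is the infimum of these dimensions.
3. With long blocks, the same slopes are achievable under a worst-case limit on the number of bits. One codes the samples separately and stops on overflow, whose probability vanishes by the law of large numbers.

## III. Quantizers from Coframes

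Fix an admissible coframe and $\eta>0$. Its coefficients are analytic, and its forms pointwise independent, on an open subset of full measure in $\Omega$. Let $K$ be a compact subset of that set.

Put $E_a=\delta^{w_a+\eta}e_a$, and let $\Psi_{c,\delta}(t)$ be the point reached from $c$ by following $\sum_at_aE_a$ for unit time. The extra $\eta$ makes these fields nearly commute. In this section $|t|$ is the maximum norm.

**Lemma 3.** For small $\delta$, uniformly in $c\in K$, the map $\Psi=\Psi_{c,\delta}$ is one-to-one on $|t|\le4$. If $x=\Psi(t)$ with $|t|\le1$, the following hold.

(a) For every set $S$ of encoders, $(x_S,c_{S^c})=\Psi(t^S)$, where $|t^S|\le2$ and $t^S_a=t_a+O(\delta^\eta)$ whenever $j(a)\in S$.

(b) For every $l$, $\;g_l(x)-g_l(x_{S_l},c_{S_l^c})=O(\delta)$.

(c) If $c'=\Psi(\hat t)$ with $|\hat t|\le1$, then $x=\Psi_{c',\delta}(t')$ for some $t'=t-\hat t+O(\delta^\eta)$.

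*Proof:* See Appendix A. ∎

By part (a), encoder $j$ can estimate its own entries of $t$ from $x_j$ and $c$ alone.

*Proof of achievability in Theorem 2:* Choose an admissible coframe on each piece. Choose compact sets $K_i$ as above, and compact sets $K_i'$ in their interiors with $\mathbf P(X\notin\bigcup_iK_i')\le\eta$. Fix $r\in(0,1)$, then a small $\delta_0$, and then a sufficiently fine grid. None of these depends on $\varepsilon$.

The encoders first announce the grid cube containing $x$, using $O(1)$ bits. If the cube meets no $K_i'$, they quantize every coordinate with step proportional to $\varepsilon$. This suffices by IF2.

Otherwise the cube lies in one piece. Let $c$ be its center and set $\delta=\delta_0$. Since the grid is fine,
$$x=\Psi_{c,\delta}(t)\quad\text{for some }|t|\le1.\tag{5}$$
Now repeat two steps.

1. Encoder $j$ computes $t^{\{j\}}$. For each of its indices $a$, it divides $[-1,1]$ into $\lceil2r^{-w_a-\eta}\rceil$ equal intervals and announces the midpoint $\hat t_a$ nearest to $t_a^{\{j\}}$.
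2. Everyone replaces $(c,\delta)$ by $(\Psi_{c,\delta}(\hat t),r\delta)$.

The vector $t'$ of Lemma 3(c) satisfies
$$|t'_a|\le\tfrac12r^{w_a+\eta}+O(\delta_0^\eta)\le r^{w_a+\eta},$$
so (5) is preserved. The center remains within $O(\delta_0^\eta)$ of $x$ and hence in $K_i$.

After $\log(1/\varepsilon)/\log(1/r)+O(1)$ repetitions, the estimates in Lemma 3(b) have error at most $\varepsilon$. Each repetition spends at most $(w_a+\eta)\log(1/r)+3$ bits on index $a$. The slope of encoder $j$ therefore exceeds its target by at most $k_j(2\eta+3/\log(1/r))$. Let $\eta$ and $r$ tend to zero sufficiently slowly with $\varepsilon$. ∎

## IV. Coframes from Quantizers

### A. Product Cells

Fix a piece $\Omega$. Consider the ring generated over $\mathbb Q$ by the coordinates, the components of $g$, and all their partial derivatives. It is a countable integral domain, and its fraction field $\mathbb K$ is closed under differentiation.

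Call $x^0\in\Omega$ *generic* if no nonzero member of the ring vanishes there. Almost every point is generic. Every member of $\mathbb K$ is analytic near a generic point, and evaluation there embeds $\mathbb K$ in $\mathbb R$.

**Theorem 4.** Let $\varepsilon\to0$ along a sequence. Let $C=C_1\times\dots\times C_n\subseteq\Omega$ depend on $\varepsilon$, with each $C_j$ defined by a bounded number of polynomial inequalities of bounded degree. Suppose that:

1. $\sup_{x\in C}|x-x^0|\to0$ for a generic point $x^0$;
2. $|g_l(x)-g_l(x')|\le\varepsilon$ whenever $x,x'\in C$ differ only in $x_j$ for some $j\notin S_l$;
3. $\operatorname{vol}(C_j)=\varepsilon^{r_j+o(1)}$, with $r_j$ finite.

Then $(r_1,\dots,r_n)\in\mathcal P(\Omega)$.

The proof takes three lemmas. The first measures how small each tensor is on the cells. Let $V$ be the $\mathbb K$-space of one-forms with coefficients in $\mathbb K$. Let $\Lambda_j$ be the wedge product of the coordinate differentials of encoder $j$.

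**Lemma 5.** Under the hypotheses of Theorem 4, fix $\eta>0$. Along a subsequence there are points $x_\varepsilon\to x^0$ and bounded matrices $A_\varepsilon$, block diagonal by encoder, such that
$$v(B)=\lim\frac{\log\|A_\varepsilon^{\otimes p}B(x_\varepsilon)\|}{\log\varepsilon}\tag{6}$$
exists in $[0,\infty)$ for every $p$ and every nonzero $B\in V^{\otimes p}$. The norm is Euclidean. With $v(0)=\infty$,
$$v(d_jg_l)\ge1\ \ (j\notin S_l),\qquad v(d\omega)\ge v(\omega),\qquad v(\Lambda_j)\le r_j+\eta k_j,\tag{7}$$
where $\omega$ is any form with coefficients in $\mathbb K$.

*Proof:* See Appendix B. ∎

The function $v$ need not be a weight function, because the thin directions of the cells need not be defined over $\mathbb K$. We replace it by a weight function that is at least as large and agrees with it on selected forms.

**Lemma 6.** There are a split basis $\theta^1,\dots,\theta^k$ of $V$ and real numbers $w_1\ge\dots\ge w_k$ such that
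$$v(\alpha_1\wedge\dots\wedge\alpha_q)\le w_1+\dots+w_q\tag{8}$$
for all independent $\alpha_1,\dots,\alpha_q\in V$. Equality holds for $\theta^1\wedge\dots\wedge\theta^q$ if $w_q>w_{q+1}$ or $q=k$.

*Proof:* For a subspace $W\subseteq V$, let $v[W]$ be the value of $v$ on the wedge product of a basis, with $v[\{0\}]=0$. Nonzero scalars do not change $v$, so this is well defined. It takes finitely many values, since the sets $\{v\ge t\}$ are nested subspaces in each exterior power.

For wedge products $\alpha,\beta,\gamma$ of Euclidean vectors, Hadamard's inequality in the orthogonal complement of the factors of $\alpha$ gives
$$\|\alpha\wedge\beta\wedge\gamma\|\,\|\alpha\|\le\|\alpha\wedge\beta\|\,\|\alpha\wedge\gamma\|.\tag{9}$$
Consequently
$$v[W+W']-v[W']\ge v[W]-v[W\cap W'].\tag{10}$$

Consider the piecewise linear function $F(t)=\max_W(v[W]-t\dim W)$. Suppose $W$ is a maximizer at $t$ and $W'$ is a maximizer at $t'<t$. Put $c=\dim W-\dim(W\cap W')$. The left side of (10) is at most $t'c$, and the right side is at least $tc$. Thus $c=0$, so $W\subseteq W'$.

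Each open interval on which $F$ is linear therefore has a unique maximizer $W_t$. These subspaces increase from $\{0\}$ to $V$ as $t$ decreases.

Changing the signs of one encoder's differentials preserves $v$, because $A_\varepsilon$ is block diagonal. By uniqueness it preserves each $W_t$. Hence the $W_t$ have a split adapted basis. Set $w_a=\sup\{t:\theta^a\in W_t\}$.

Since $F'(t)=-\dim W_t$ and $F$ vanishes for large $t$, we have $F(t)=\sum_a(w_a-t)^+$. Taking $t=w_q$ proves (8). The equality cases follow from $v[W_t]=F(t)+t\dim W_t$. ∎

**Lemma 7.** For the basis and weights of Lemma 6, $v(B)\le\operatorname{wt}(B)$ for every $B\in V^{\otimes p}$ with $p\ge1$.

*Proof:* See Appendix C. ∎

*Proof of Theorem 4:* We show that the coframe of Lemma 6 is admissible. Lemma 7 gives $w_a\ge v(\theta^a)\ge0$. Together with (7), it also gives (1).

Suppose (2) fails, so that $d\theta^a$ contains a term $\theta^b\wedge\theta^c$ with $w_b+w_c<w_a$. Let $q$ be the last index of weight $w_a$, and put $\omega=\theta^1\wedge\dots\wedge\theta^q$. The weights are nonnegative, so $b,c>q$.

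Then $d\omega$ contains the term obtained from $\omega$ by replacing $\theta^a$ with $\theta^b\wedge\theta^c$. This term cannot cancel, because differentiating any other factor leaves $\theta^a$ in place. Therefore
$$\operatorname{wt}(d\omega)<w_1+\dots+w_q=v(\omega)\le v(d\omega),$$
contrary to Lemma 7.

It remains to find each encoder's total weight. Lemma 7 gives
$$\sum_{a:j(a)=j}w_a=\operatorname{wt}(\Lambda_j)\ge v(\Lambda_j).$$
Summed over $j$, both sides equal $v[V]$, so equality holds for every $j$. By (7), $(r_j+\eta k_j)_j\in\mathcal P(\Omega)$. The theorem follows because $\eta$ is arbitrary and $\mathcal P(\Omega)$ is closed. ∎

### B. Arbitrary Block Codes

*Proof of the converse in Theorem 2:* Write $L=\log(1/\varepsilon)$. The right side of (3) is a convex polyhedron that is closed under increasing any coordinate. It therefore suffices to prove the lower bound in (4).

*Reduction to independent sources.* Choose finitely many disjoint closed cubes $J$, each inside a piece, with $\pi_J=\operatorname{vol}(J)\min_Jf>0$. By IF1, the sums $\sum_{J\subset\Omega_i}\pi_J$ can be made arbitrarily close to $p_i$.

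Attach a label $Z$ independently to each sample. If $X=x\in J$, let $Z=J$ with probability $\min_Jf/f(x)$. In all other cases let $Z=x$. Given $Z=J$, the sample is uniform on $J$.

The blocks $X_1^N,\dots,X_n^N$ are thus independent given $Z^N$. They remain independent given $\Pi$ as well, since the inputs that reach a leaf form a product set.

Once the other blocks are fixed, the bits of encoder $j$ form a prefix code for $\Pi$. Hence
$$NR_j\ge H(\Pi\mid X_{-j}^N,Z^N)\ge I(X_j^N;\Pi\mid Z^N).$$
Let $T$ be an independent uniform time index, and put $M_0=(\Pi,Z^N,T)$. Independence over time gives
$$R_j\ge\sum_J\pi_J\,I\big(X_j(T);M_0\mid Z(T)=J\big).\tag{11}$$

From now on condition on $Z(T)=J\subset\Omega_i$, and write $X$ for $X(T)$. Divide $J$ into grid cubes of side about $\varepsilon^\eta$. Let $M$ consist of $M_0$ and the small cube containing $X$. The blocks are still independent given $M$, and
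$$I(X_j;M)\le I(X_j;M_0)+\eta k_jL+O(1).\tag{12}$$

For $j\notin S_l$, resample the $j$th block given $M$, and call the resulting sample $X'$. This changes neither the joint distribution nor the estimate of $g_l$. It follows that
$$\mathbf E|g_l(X)-g_l(X')|^2\le4\varepsilon^2/\pi_J.\tag{13}$$

*Construction of cells.* Fix an integer $q\ge1/\eta$. On each small cube, $g$ is within $O(\varepsilon)$ of a Taylor polynomial $G$ of degree $q$.

Let $\nu_j$ be the distribution of $X_j$ given $M$. It has a density almost surely, because $I(X_j;M)$ is finite. Choose an $L^2(\nu_j)$-orthonormal basis $\{h_s\}$ of the polynomials of degree at most $q$ in $x_j$. Let $C_j$ be the part of the $j$th factor of the small cube on which
$$\sum_sh_s(x_j)^2\le L.$$
Markov's inequality gives $\nu_j(C_j)=1-O(1/L)$. By data processing, the relative entropy of $\nu_j$ from the uniform prior is at least
$$(1-o(1))\log\frac1{\operatorname{vol}(C_j)}-O(1).\tag{14}$$

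Call a value of $M$ *good* if, for all $l$ and all $j\notin S_l$, the conditional mean square of $G_l(X)-G_l(X')$ is at most $L\varepsilon^2$. By (13), this has probability $1-o(1)$.

For a good value, expand $G_l(x)-G_l(x')$ in the product orthonormal basis in the $n+1$ groups of variables $x_1,\dots,x_n,x_j'$. The Cauchy–Schwarz inequality bounds it by $L^{(n+2)/2}\varepsilon$ whenever $x,x'\in\prod_jC_j$. Thus hypothesis 2 of Theorem 4 holds with tolerance $\varepsilon^{1-o(1)}$.

*Application of Theorem 4.* Let $K\subset J$ be a compact set of generic points. Uniformly over good values of $M$ whose small cube meets $K$,
$$\sum_j\mu_j\log\frac1{\operatorname{vol}(C_j)}\ge(Q_i-o(1))L.$$
Otherwise there would be a sequence of cells falling short by a fixed multiple of $L$. Their volume exponents are bounded, since every $\mu_j>0$. Along a subsequence the exponents converge and the cells shrink to a point of $K$, contradicting Theorem 4.

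Now average (14), using nonnegativity of relative entropy for the other values of $M$:
$$\sum_j\mu_jI(X_j;M)\ge\big(\mathbf P(X\in K)\,Q_i-o(1)\big)L.$$
We may take $\mathbf P(X\in K)$ arbitrarily close to 1 and $\eta$ arbitrarily small. Substituting into (12) and (11), and exhausting the pieces by cubes $J$, proves (4). None of the error terms depends on $N$ or on the code. ∎

## V. Examples

Lower bounds in examples follow from Lemma 1 and two observations. First, $\operatorname{wt}(\alpha\wedge\beta)\ge\operatorname{wt}(\alpha)+\operatorname{wt}(\beta)$, with equality if the two forms use the differentials of disjoint sets of encoders. Second, if a nonzero form uses only the differentials of encoders in $S$, its weight is at most $\sum_{j\in S}\rho_j$.

**Example 1 (Scalar sources).** If every $k_j=1$, we may take $\theta^j=dx_j$, and (2) is automatic. The region is
$$\rho_j\ge\mathbf P(\partial g/\partial x_j\ne0),\qquad j=1,\dots,n.$$
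When these derivatives are nonzero almost everywhere, feedback cannot improve the slopes in [1]. Otherwise it extends the rate amplification of [1] to don't-care regions that no encoder can recognize alone. The maximum and the median have sum slope 1. □

**Example 2 (Pooled variance).** Each of $n\ge2$ encoders holds at least two numbers, and $g$ is the variance of the pooled sample. Let $y_j$ be the sum held by encoder $j$. For $i\ne j$, the form $d_id_jg$ is a nonzero constant multiple of $dy_i\wedge dy_j$.

The form $d_ig\wedge d_jg\wedge d_id_jg$ is nonzero and has weight at least 3. Hence
$$\rho_j\ge1,\qquad\rho_i+\rho_j\ge3\quad(i\ne j).$$
These conditions suffice. Give $d_jg$ weight 1 and $dy_j$ weight $\rho_j-1$, and complete the basis with coordinate differentials of weight 0. The minimum sum slope is $3n/2$. □

**Example 3 (Determinant).** Encoder $i$ holds row $i$ of an $n\times n$ matrix $x$, and $g=\det x$. The entries of $\xi=(dx)x^{-1}$ form a split coframe, with
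$$d_ig=g\,\xi_{ii},\qquad d\xi_{ij}=\sum_h\xi_{ih}\wedge\xi_{hj}.$$
Take the wedge product of the $d_ig$ for $i\in S$ and the $d_id_jg$ for pairs $i<j$ in $S$. The result is a nonzero multiple of $\bigwedge_{i,j\in S}\xi_{ij}$. Therefore
$$\sum_{i\in S}\rho_i\ge\tfrac12|S|(|S|+1)\quad\text{for every }S.$$

The vertices of this polyhedron are the permutations of $(1,2,\dots,n)$. Giving $\xi_{ij}$ weight 1 for $j\le i$ and weight 0 otherwise is admissible and attains one vertex. Symmetry and convexity give the whole region. □

**Example 4 (Polynomial evaluation).** Encoder 1 holds the $q+1$ coefficients of a polynomial $P$. Encoder 2 holds $z$ and wants $g=P(z)$, so $S_1=\{2\}$.

The forms $\theta^i=d_1P^{(i)}(z)$, $0\le i\le q$, are a basis for encoder 1. They satisfy $d\theta^i=dz\wedge\theta^{i+1}$, with $\theta^{q+1}=0$. If $dz$ has weight $t$, Lemma 1 forces $\operatorname{wt}(\theta^i)\ge(1-it)^+$, and these weights are admissible. The region is
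$$\rho_2\ge0,\qquad\rho_1\ge\sum_{i=0}^q(1-i\rho_2)^+.$$
It has a vertex at $((i+1)/2,\,1/i)$ for each $1\le i\le q$. Thus every denominator occurs. □

**Example 5 (A sum slope of $20/3$).** Encoder 1 holds $(a,y,s)$ and encoder 2 holds $(b,z,t)$, where $a,b,y,z\in[0,1]^2$ and $s,t\in[0,1]$. Write $[a,b]=a_1b_2-a_2b_1$, and let
$$g=y+z+(t+[a,b])\,a+(s+[a,b])\,b\in\mathbb R^2.$$
Put $\sigma=ds+[da,a+2b]$ and $\tau=dt+[2a+b,db]$. Direct calculation gives
$$d_1d_2g_l=da_l\wedge\tau+\sigma\wedge db_l,\qquad d_1\sigma=-2\,da_1\wedge da_2,\qquad d_2\tau=2\,db_1\wedge db_2.$$
Assign weight $1/3$ to the four forms $da_l,db_l$, weight $2/3$ to $\sigma,\tau$, and weight 1 to the four forms $d_jg_l$. This coframe is admissible and has total weight $20/3$.

For the lower bound, take any admissible coframe. The forms $\Gamma_j=d_jg_1\wedge d_jg_2$ have weight at least 2. Define
$$u_1=\operatorname{wt}(\Gamma_1\wedge\sigma)-\operatorname{wt}(\Gamma_1),\qquad U_1=\operatorname{wt}(\Lambda_1)-\operatorname{wt}(\Gamma_1\wedge\sigma),$$
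and define $u_2,U_2$ likewise from $\Gamma_2$, $\tau$, and $\Lambda_2$. Inequality (10) also holds for $\operatorname{wt}$: apply (9) at a typical point, with the forms $\varepsilon^{-w_a}\theta^a$ orthonormal.

Applying $d_1$ to $\Gamma_1\wedge\sigma$ shows that $\Gamma_1\wedge da_1\wedge da_2$ has weight at least $\operatorname{wt}(\Gamma_1)+u_1$. By (10), $U_1\ge u_1$.

Wedging $d_1d_2g_l$ with $\Gamma_1\wedge\sigma\wedge\Gamma_2$ shows that
$$\operatorname{wt}(\Gamma_1\wedge\sigma\wedge da_l)\ge\operatorname{wt}(\Gamma_1\wedge\sigma)+1-u_2,\qquad l=1,2.$$
By (10) again, $U_1\ge2(1-u_2)$. The symmetric bounds hold for $U_2$. With $u=u_1+u_2$, the total weight is at least
$$4+u+\tfrac13u+\tfrac23(4-2u)=\tfrac{20}3.$$
Even for two encoders, then, the minimum sum slope need not be an integer or a half-integer. □

## VI. Summary

For sources with a continuous density on a cube and Lipschitz piecewise analytic functions, admissible coframes determine the expected rates of public interactive computation to first order. Each coframe gives a code of block length one. Conversely, the cells of any block code lead to coframes that bound its rates.

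Three questions remain open here: the lower-order terms, the worst-case number of bits at block length one, and the region when some messages are private.

## Appendix A: Proof of Lemma 3

The exponential map of the unscaled fields $e_a$ is a diffeomorphism on a neighborhood of zero that is uniform over $K$. Thus $\Psi$ is a diffeomorphism on $|t|\le4$ for small $\delta$.

Put $\Theta^a=\delta^{-w_a-\eta}\theta^a$. By (2),
$$d\Theta^a=\sum_{b<c}\kappa^a_{bc}\,\Theta^b\wedge\Theta^c,\qquad\kappa^a_{bc}=O(\delta^\eta).$$
Evaluate this identity on the surface $(s,u)\mapsto\Psi(s(t+uh))$, on which $\Theta(\partial_s)=t+uh$. At $u=0$, the vector $y(s)=\Theta(\partial_u)$ satisfies
$$y'=h+O(\delta^\eta)\,y,\qquad y(0)=0.$$
Grönwall's inequality gives $y(1)=h+O(\delta^\eta)|h|$. In the coordinates $t$, therefore,
$$E_a=\partial/\partial t_a+O(\delta^\eta).\tag{15}$$

By (15), we can drive the entries $t_a$ with $j(a)\notin S$ linearly to zero in unit time, using a bounded combination of the fields $E_a$ with $j(a)\notin S$. The other entries change by $O(\delta^\eta)$. Call the endpoint $t^S$.

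The dual frame is split, so $x_S$ does not change along this path. The endpoint is also reached from $c$ using only fields with $j(a)\in S$, so its remaining coordinates are $c_{S^c}$. This proves (a).

For $j(a)\notin S_l$, condition (1) gives $e_ag_l=0$ unless $w_a\ge1$. Hence $E_ag_l=O(\delta)$. Integrating along the same path with $S=S_l$ proves (b).

Finally, the time-one flow of $\sum_at'_aE_a$ from $\hat t$ ends at $\hat t+t'+e(t')$. By (15), $e$ is continuous and $O(\delta^\eta)$ on the unit ball about $t-\hat t$. Brouwer's theorem gives a solution of $t'=t-\hat t-e(t')$ in that ball, which proves (c). ∎

## Appendix B: Proof of Lemma 5

We use the Yomdin–Gromov lemma [16], [17] in the following form. For every $q$, a semialgebraic subset of $[0,1]^p$ is a union of images of $C^q$ maps from open unit cubes of dimension at most $p$, with derivatives through order $q$ bounded by 1. The number of maps is bounded in terms of $p$, $q$, and the number and degrees of the defining inequalities.

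Take $q\ge\max(2,1/\eta)$. By the area formula, one such map $\psi_j$ into $C_j$ has, at some point, absolute Jacobian determinant at least a constant times $\operatorname{vol}(C_j)$. Restrict $\psi_j$ to a subcube of side $\varepsilon^\eta$ with a corner at that point. Replace it by its Taylor polynomial of degree $q-1$ at the corner, which changes its values by $O(\varepsilon)$. Rescale the subcube to the unit cube, and call the result $\phi_j$.

The product map $\phi=(\phi_1,\dots,\phi_n)$ is a polynomial of bounded degree. Its nonconstant coefficients are $O(\varepsilon^\eta)$, its image shrinks to $x^0$, and
$$|\det D\phi_j(0)|\ge\varepsilon^{r_j+\eta k_j+o(1)}.\tag{16}$$
For $j\notin S_l$, the function $g_l\circ\phi$ varies by $O(\varepsilon)$ when only the $j$th group of variables changes.

Let $B$ be any tensor analytic near $x^0$. For each fixed $h$, Taylor expansion about $\phi(0)$ shows that the pullback $\phi^*B$ is within $O(\varepsilon^h)$, in $C^1$, of a polynomial whose degree does not depend on $\varepsilon$. Norms on polynomials of bounded degree are equivalent, so
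$$\|\phi^*B\|_{C^1}=O\big(\|\phi^*B\|_\infty+\varepsilon^h\big).\tag{17}$$

If $B\ne0$ has coefficients in $\mathbb K$, then $B(x^0)\ne0$. By (16), $\|\phi^*B\|_\infty$ lies between a fixed power of $\varepsilon$ and a constant. There are countably many such tensors. We may therefore pass to a subsequence along which, for all of them,
$$v(B)=\lim\frac{\log\|\phi^*B\|_\infty}{\log\varepsilon}$$
exists and $\phi^*B/\|\phi^*B\|_\infty$ converges uniformly to a nonzero polynomial tensor.

Choose $s$ outside the zero sets of all these limits. Then (6) holds with $x_\varepsilon=\phi(s)$ and $A_\varepsilon=D\phi(s)^{\mathsf T}$.

Since $\phi^*d\omega=d\phi^*\omega$, estimate (17) gives $v(d\omega)\ge v(\omega)$. The same polynomial approximation applies to $g_l\circ\phi$ minus its value with the $j$th group set to zero, and it gives $v(d_jg_l)\ge1$ for $j\notin S_l$. The bound on $v(\Lambda_j)$ follows from (16). ∎

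## Appendix C: Proof of Lemma 7

Let $B\ne0$, and let $\bar B$ be the sum of its terms of weight $\operatorname{wt}(B)$. Call the span of the $\theta^a$ having a given weight a *level*. Regard $\mathbb K$ as a subfield of $\mathbb C$ by evaluation at $x^0$.

*An auxiliary filtration.* Choose a complex basis of each level and attach real labels $u_a$ to the basis vectors. Call this choice *feasible* if every nonzero term of $\bar B$ has total label at least 1. Constant labels $1/p$ are feasible.

Among feasible choices, minimize $\|u\|^2$. The minimum is attained, because there are finitely many patterns of nonzero terms and each defines a closed polyhedron of labels. At a minimum $u\ne0$, and the least total label is exactly 1.

The minimizing filtration of each level is unique. Indeed, two minimizers have a common adapted basis. The average of their labels in that basis is feasible, and it has smaller norm unless the labels agree.

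Every automorphism of $\mathbb C$ fixing $\mathbb K$ fixes $\bar B$, and hence preserves these filtrations. The fixed field of all such automorphisms is $\mathbb K$. The reduced echelon bases of the subspaces in the filtrations therefore have entries in $\mathbb K$.

After a change of basis over $\mathbb K$ within each level, we may thus assume that the $\theta^a$ themselves form a minimizing basis. This change affects neither $\operatorname{wt}$ nor the equality cases of (8), and splitting is not needed below. Order the basis by decreasing $(w_a,u_a)$, lexicographically. A *block* is a maximal set of indices with the same pair.

*A lower bound on the norm.* Apply Gram–Schmidt to the vectors $A_\varepsilon\theta^a(x_\varepsilon)$, obtaining an upper triangular matrix $T$. The norm in (6) equals $\|T^{\otimes p}b(x_\varepsilon)\|$, where $b$ is the coefficient array of $B$.

Let $T_0$ be the block diagonal part of $T$. Let $b_0$ be the part of $b$ with the lexicographically least total pair, which is $(\operatorname{wt}(B),1)$. Every entry of $T$ outside $T_0$ strictly increases the pair. Projecting onto the least total pair gives
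$$\|T^{\otimes p}b(x_\varepsilon)\|\ge\|T_0^{\otimes p}b_0(x_\varepsilon)\|.\tag{18}$$

The matrix $T$ is bounded, and its determinant is at least a fixed power of $\varepsilon$. Take singular value decompositions within the blocks. Along a subsequence,
$$T_0=O_\varepsilon'\operatorname{diag}(\varepsilon^{z_a+o(1)})\,O_\varepsilon,$$
where the $z_a$ are finite, both outer matrices are block diagonal and orthogonal, and $O_\varepsilon\to O$. By (18), every nonzero entry of $O^{\otimes p}b_0(x^0)$ has indices satisfying
$$z_{a_1}+\dots+z_{a_p}\ge v(B).\tag{19}$$

*Use of minimality.* Put $\gamma=v(B)-\operatorname{wt}(B)$. In the basis changed by $O$, consider the labels
$$u+t(z-w-\gamma u).$$
These are feasible for small $t>0$. Terms of $\bar B$ with total label 1 do not decrease, by (19), and all other terms have slack. Minimality of $\|u\|$ now gives
$$\gamma\|u\|^2\le\langle u,z-w\rangle.\tag{20}$$

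Let $\Delta_q=\sum_{a\le q}(z_a-w_a)$. If $q$ ends a block, the leading principal minor of $T$ shows that
$$\sum_{a\le q}z_a=v(\theta^1\wedge\dots\wedge\theta^q).$$
By Lemma 6, $\Delta_q\le0$ at the end of each block, and $\Delta_q=0$ at the end of each level. Within a level, $u$ is nonincreasing and changes only at the ends of blocks. Summation by parts yields
$$\langle u,z-w\rangle=\sum_{q<k}(u_q-u_{q+1})\Delta_q\le0.$$
With (20), this proves $\gamma\le0$. ∎
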